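# Kernel Mean Embedding Metrics for Stochastic Kernels: Optimal Comparison with the Young Topology on Doubling Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Saldi and Yüksel proved that, for a bounded continuous $C_0$-universal reproducing kernel on a locally compact action space, the weak kernel mean embedding topology on stochastic kernels agrees with the Young narrow and Borkar topologies. We make this equivalence quantitative. (i) Under their hypotheses, the common topology is induced by a Hilbert norm of the mean embedding. This norm controls the Kantorovich metric $W$ of the Young topology through an explicit inequality. (ii) Suppose that both spaces are doubling and that the action space is compact, with packing numbers of order $r^{-d}$, $d\ge1$. For every input measure and every $b\in(0,1)$ with $d+2b>2$, we determine up to constants the best lower bound that a Hilbertian distance $D\le CW^b$ can satisfy. One embedding metric attains it at all scales. (iii) In this setting, if $d>1$, we obtain $cW^{d+1}\le D^2\le CW$, with exponents independent of the input measure and of the state dimension. For Lebesgue input on $[0,1]^m$, the infimum of the ratio of the two Hölder exponents is $1+(d+\min\{m,d\})/2$. Without doubling, two-sided Hölder bounds can fail.

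## 1. Topologies and Metrics on Stochastic Kernels

Let $\mathsf Y$ (states) and $\mathsf U$ (actions) be Borel spaces, each with a compatible metric $\rho$. Fix a probability measure $\mu$ on $\mathsf Y$, called the input measure. We study the set of stochastic kernels
$$\Gamma=\{\gamma:\mathsf Y\to\mathcal P(\mathsf U)\ \text{measurable}\},$$
identifying kernels that agree $\mu$-almost everywhere.

In stochastic control, the elements of $\Gamma$ are randomized policies, and weak topologies on $\Gamma$ lead to existence and continuity theorems. Approximation and learning also require error bounds. An equivalence of topologies does not say how an error measured in a Hilbert space translates into an error in expected cost. We ask how accurate this translation can be.

### 1.1. Summary of Main Results

#### 1.1.1. A General Formulation

**The Young Narrow Topology.** Here $\gamma_n\to\gamma$ means that the joint laws $\mu\otimes\gamma_n$ converge weakly to $\mu\otimes\gamma$. Equivalently, the integrals of all bounded Carathéodory functions converge [2, 5]. Put
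$$t=t\big((y,u),(y',u')\big)=\min\{1,\rho(y,y')+\rho(u,u')\}.$$
This topology is metrized by
$$W(\gamma,\gamma')=\inf_\pi\int t\,d\pi=\sup_{f\in\mathcal L}\int f\,d(\mu\otimes\gamma-\mu\otimes\gamma').$$
The infimum is over couplings of the two joint laws, and $\mathcal L$ is the set of $1$-Lipschitz functions $\mathsf Y\times\mathsf U\to[0,1]$. The equality is the Kantorovich–Rubinstein theorem [7, Theorem 11.8.2]. Thus $W$ is the worst-case error in expected cost over $\mathcal L$.

**The $w^*$ or Borkar Topology.** For locally compact $\mathsf U$, this topology uses test functions in $L_1(\mu,C_0(\mathsf U))$. It originates in [4] and was compared with the Young topology in [17].

**The Weak Kernel Mean Embedding Topology.** Let $k$ be a positive semi-definite kernel on $\mathsf U$, with reproducing kernel Hilbert space $\mathcal H_k$. Write $\Phi(u)=k(\cdot,u)$ and $I\nu=\int\Phi\,d\nu$. Saldi and Yüksel [13] pull back the weak topology of $L_2(\mu,\mathcal H_k)$ under $\gamma\mapsto I\gamma$.

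**Assumption 1.** $\mathsf U$ is locally compact, $k$ is bounded and continuous, and $\mathcal H_k$ is a dense subspace of $C_0(\mathsf U)$.

Their main theorem [13, Theorem 1.1] states that, under Assumption 1, a sequence in $\Gamma$ converges to $\gamma\in\Gamma$ in one of these three topologies if and only if it does so in the other two. To state rates, we need metrics that respect the Hilbert structure.

**Definition 1.** Let $\mathcal E$ be the linear span of $\Gamma-\Gamma$. A *Hilbertian distance* is a function $D(\gamma,\gamma')=\|\gamma-\gamma'\|_D$, where $\|\cdot\|_D$ comes from a positive semi-definite symmetric bilinear form on $\mathcal E$. It is an *embedding metric for $k$* if it separates points and
$$\|\sigma\|_D\le C\|I\sigma\|_{L_2(\mu,\mathcal H_k)}\qquad(\sigma\in\mathcal E).$$

The last inequality says that $\|\sigma\|_D=\|TI\sigma\|$ for a bounded operator $T$ from $L_2(\mu,\mathcal H_k)$ to a Hilbert space. An embedding metric is therefore a supremum, over an ellipsoid of test functions, of the pairings that define the topology of [13].

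**Theorem 1.1.** *Under Assumption 1, there is an embedding metric $D_k$ for $k$ with the following properties.*

*(i) For $\gamma_n,\gamma\in\Gamma$, we have $D_k(\gamma_n,\gamma)\to0$ if and only if $\gamma_n\to\gamma$ in the three topologies above.*

*(ii) For each compact $K\subset\mathsf U$ and $\varepsilon\in(0,1]$, there is a finite $\Lambda=\Lambda_k(K,\varepsilon)$, independent of $\mathsf Y$ and $\mu$, such that*
$$W(\gamma,\gamma')\le(\mu\otimes\gamma)(\mathsf Y\times K^c)+6\varepsilon+C\Lambda\varepsilon^{-1/2}D_k(\gamma,\gamma').$$

*(iii) Suppose that $\mathsf Y$ is doubling and that $\|\Phi(u)-\Phi(u')\|^2\le\varpi(\min\{1,\rho(u,u')\})$, with $\varpi$ continuous, concave and nondecreasing. Then $D_k^2\le C(\varpi(W)+\|k\|_\infty W)$.*

*The constant $C$ does not depend on $\mu$ or $k$.*

#### 1.1.2. An Optimal Formulation

Our main result identifies the best possible comparison on finite-dimensional spaces. Let $N_{\mathsf X}(r)$ be the largest cardinality of an $r$-separated subset of $\mathsf X$.

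**Assumption 2.** $\mathsf Y$ and $\mathsf U$ are doubling, and $\mathsf U$ is compact. For some real $d\ge1$ and $A\ge1$,
$$A^{-1}r^{-d}\le N_{\mathsf U}(r)\le Ar^{-d}\qquad(0<r\le1).$$

An example is $\mathsf Y=\mathbb R^m$ and $\mathsf U=[0,1]^d$. Nothing is assumed about $\mu$.

**Definition 2.** For $b\in(0,1]$, put $p=d+2b-1$ and $\beta=(2b-1)_+$. For $\eta>0$, define the *critical radius* and its mean by
$$r_\eta(y)=\min\Big\{1,\ \inf\{r>0:r^p\mu(B(y,r))^\beta\ge\eta\}\Big\},\qquad F(\eta)=\int r_\eta\,d\mu,$$
with $0^0=1$. For $w\in(0,1]$, let $\eta(w)$ be the least solution of $F(\eta)=w$, which exists by Lemma 2.2. Set
$$\Omega_{\mu,b}(w)=\sqrt{w\,\eta(w)},\qquad\Omega_{\mu,b}(0)=0.$$

**Theorem 1.2.** *Let Assumption 2 hold and let $b\in(0,1]$. There are $c\in(0,1]$ and $C<\infty$, depending only on $b,d,A$ and the doubling constants, such that the following hold for every $\mu$.*

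*(i) If $b<1$ and $d+2b>2$, there are a kernel $k$ satisfying Assumption 1 and an embedding metric $D$ for $k$ such that*
$$\Omega_{\mu,b}\big(cW(\gamma,\gamma')\big)\le D(\gamma,\gamma')\le CW(\gamma,\gamma')^b\qquad(\gamma,\gamma'\in\Gamma).$$

*(ii) Let $D$ be any Hilbertian distance with $D\le W^b$. For every $w\in(0,1]$, there are $\gamma,\gamma'\in\Gamma$ with*
$$W(\gamma,\gamma')\ge cw\qquad\text{and}\qquad D(\gamma,\gamma')\le C\,\Omega_{\mu,b}(w).$$

The metric in (i) is thus optimal at every scale, among all Hilbertian distances with the same upper bound. Section 5 gives two consequences under Assumption 2.

- If $d>1$, one can achieve $cW^{d+1}\le D^2\le CW$ for every $\mu$. For no $\mu$ can the exponent $d+1$ be lowered. On $\mathsf U=[0,1]^d$, the Laplace kernel suffices.
- If $\mu$ is Lebesgue measure on $[0,1]^m$, the infimum of $a/b$ over all Hilbertian comparisons $cW^a\le D\le CW^b$ is $1+(d+\min\{m,d\})/2$. This ratio stops growing once the state dimension reaches the action dimension.

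Theorem 4.3 shows that the doubling condition on $\mathsf Y$ cannot be omitted from the first statement.

**Relation with Comparison Inequalities for Measures.** When $\mathsf Y$ is a point, the question concerns maximum mean discrepancies on $\mathcal P(\mathsf U)$. Metrization of weak convergence is treated in [15], and comparisons with Wasserstein distances in [11, 16]. On a cube, Theorem 1.2(i) then reduces to standard Sobolev interpolation. Vayer and Gribonval [16] showed that Hölder control of Wasserstein distances by bounded kernels must deteriorate with the dimension. Loeper [10] and Peyre [12] used bounds on densities to compare $W_2$ with a negative Sobolev norm. Here the joint laws may be singular, and the fixed marginal takes the place of a density bound. We are not aware of an earlier optimal comparison under this constraint.

The tools have classical sources. Multiscale features go back to Assouad [1], and multiscale estimates of transport distances appear in [8, 9]. The critical radius is related to the adaptive partitions of Birman and Solomyak [3] and to the distance to a measure [6]. Random signs give the usual type 2 obstruction for Hilbert spaces; see [14] for reproducing kernel spaces. Our contribution is the weighting by the input measure and the matching bounds for every $\mu$.

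### 1.2. Notation and Conventions

Balls are open, and $\mathsf Y\times\mathsf U$ carries the sum metric. A set is $r$-separated if its distinct points are at distance at least $r$. A space is *doubling* if every ball is covered by a bounded number of balls of half its radius. In such a space, an $r$-separated set has at most $C(L)$ points in any ball of radius $Lr$. Positive constants $c,C$ may change between lines.

For $\sigma\in\mathcal E$, write
$$\langle\sigma,f\rangle=\iint f(y,u)\,\sigma(y)(du)\,\mu(dy),\qquad\|\sigma\|_W=\sup_{f\in\mathcal L}\langle\sigma,f\rangle.$$
Since $\langle\sigma,1\rangle=0$, this is a norm. If $f$ is $L$-Lipschitz and $|f|\le L$, then $|\langle\sigma,f\rangle|\le2L\|\sigma\|_W$.

A finitely valued measurable signed kernel with $\sigma(y)(\mathsf U)=0$ and $|\sigma(y)|(\mathsf U)\le2$ belongs to $\Gamma-\Gamma$. To see this, add the same point mass to its positive and negative parts.

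A sum of $L$-Lipschitz functions, at most $M$ of which are nonzero at any point, is $2ML$-Lipschitz. Finally, put $s_j=2^{-j}$ for $j\ge0$. Summing two geometric series gives
$$\sum_j s_j^\alpha\min\{1,r/s_j\}^q\le C_{\alpha,q}\,r^\alpha\qquad(0<\alpha<q,\ 0\le r\le1).\tag{1}$$

## 2. Partitions of Unity and the Critical Radius

Let $\mathsf X$ be a doubling space and $Z_j$ a maximal $s_j$-separated subset. For $x\in Z_j$, put
$$\varphi_{j,x}=\frac{(2s_j-\rho(\cdot,x))_+}{\sum_{x'\in Z_j}(2s_j-\rho(\cdot,x'))_+}.$$
The denominator is $C$-Lipschitz and at least $s_j$. Hence these functions form a $C/s_j$-Lipschitz partition of unity.

The *level-$0$ family* consists of the functions $\varphi_{0,x}$. For $j\ge1$, the *level-$j$ family* consists of the nonzero products $\varphi_{j,x}\varphi_{j-1,x'}$, indexed by $(x,x')$. In both cases the *centre* $x_\psi$ of a member $\psi$ is $x$. A nonzero product has $\rho(x,x')<6s_j$, so each point is the centre of at most $C$ members of a given level. Consequently:

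- **(P1)** The level-$j$ functions sum to one. Each is $C/s_j$-Lipschitz and vanishes outside $B(x_\psi,2s_j)$.
- **(P2)** Each point lies in at most $C$ of the level-$j$ balls $B(x_\psi,10s_j)$, counted with multiplicity.

Denote these families by $\mathcal A_j$ on $\mathsf Y$ and by $\mathcal B_j$ on $\mathsf U$. Under Assumption 2, $\#\mathcal B_j\le Cs_j^{-d}$. For $\psi\in\mathcal A_j$, put
$$\mu_\psi=\mu(B(x_\psi,6s_j)),\qquad\sigma_\psi=\big(\langle\sigma,\psi\otimes\chi\rangle\big)_{\chi\in\mathcal B_j}.$$
By (P2), $\sum_{\psi\in\mathcal A_j}\mu_\psi\le C$. Members with $\mu_\psi=0$ vanish $\mu$-almost everywhere, and we omit them from sums involving $\mu_\psi$ or $\sigma_\psi$.

**Lemma 2.1.** *Under Assumption 2, every $\sigma\in\mathcal E$ satisfies*
$$\|\sigma\|_W\le12\sum_j s_j\sum_{\psi\in\mathcal A_j}|\sigma_\psi|_1.$$

*Proof.* For $f\in\mathcal L$, let $f_j=\sum_{x,v}f(x,v)\,\varphi_{j,x}\otimes\varphi_{j,v}$, where $x$ and $v$ run through the level-$j$ nets of $\mathsf Y$ and $\mathsf U$. Then $\|f-f_j\|_\infty\le4s_j$, and the coefficients of $f_0$ lie in $[0,1]$. For $j\ge1$,
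$$f_j-f_{j-1}=\sum_{x,x',v,v'}\big(f(x,v)-f(x',v')\big)\,(\varphi_{j,x}\varphi_{j-1,x'})\otimes(\varphi_{j,v}\varphi_{j-1,v'}).$$
Each nonzero term has a coefficient of absolute value at most $12s_j$. Pair the telescoping series with $\sigma$. ∎

**Lemma 2.2.** *The function $r_\eta$ is $1$-Lipschitz and satisfies $r_\eta\ge\min\{1,\eta^{1/p}\}$. For $\lambda\ge1$,*
$$F(\eta)\le F(\lambda\eta)\le\lambda^{1/p}F(\eta).\tag{2}$$
*Moreover, $F$ is continuous, $F(0+)=0$ and $F(1)=1$.*

*Proof.* The function $\kappa(y,r)=r^p\mu(B(y,r))^\beta$ is nondecreasing in $r$ and satisfies
$$\kappa(y',r+\rho(y,y'))\ge\kappa(y,r),\qquad\kappa(y,r)\le r^p,\qquad\kappa(y,\lambda^{1/p}r)\ge\lambda\kappa(y,r).$$
These inequalities give the Lipschitz bound, the lower bound and (2), respectively. Continuity and $F(1)=1$ follow. On the support of $\mu$, we have $\kappa(y,r)>0$ for all $r>0$, so $r_\eta(y)\to0$ as $\eta\to0$. Dominated convergence gives $F(0+)=0$. ∎

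For $\psi\in\mathcal A_j$, put
$$e_\psi=s_j\mu_\psi,\qquad\kappa_\psi=s_j^p\mu_\psi^\beta.$$
The next lemma is what allows us to treat input measures without any regularity.

**Lemma 2.3.** *Under Assumption 2, for every $\eta>0$,*
$$\sum_j\ \sum_{\psi\in\mathcal A_j:\ \kappa_\psi\le\eta}e_\psi\le CF(\eta).$$

*Proof.* If $\beta=0$, only levels with $s_j\le\min\{1,\eta^{1/p}\}=F(\eta)$ occur, and level $j$ contributes at most $Cs_j$.

Suppose that $\beta>0$, and put $q=p/\beta>1$. We claim that $\kappa_\psi\le\eta$ implies
$$\mu_\psi\le4^q\int_{B(x_\psi,10s_j)}\min\{1,r_\eta/s_j\}^q\,d\mu.\tag{3}$$
This is clear if $r_\eta\ge s_j$ throughout $B(x_\psi,6s_j)$. Otherwise, choose $y_0$ in that ball with $r_\eta(y_0)<s_j$. For as long as possible, choose
$$y_{n+1}\in B(y_n,2r_\eta(y_n))\quad\text{with}\quad r_\eta(y_{n+1})<r_\eta(y_n)/2.$$
Since $r_\eta$ is bounded away from zero, this stops at some point $y$.

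Put $r=r_\eta(y)<s_j\le1$. Then $r_\eta\ge r/2$ on $B(y,2r)$. This ball lies in $B(x_\psi,10s_j)$, because $2\sum_n r_\eta(y_n)\le4s_j$. Since $r<1$, the definition of $r_\eta$ gives $\mu(B(y,2r))\ge\eta^{1/\beta}(2r)^{-q}$. The integral in (3) is therefore at least
$$\Big(\frac r{2s_j}\Big)^q\eta^{1/\beta}(2r)^{-q}=4^{-q}\eta^{1/\beta}s_j^{-q}\ge4^{-q}\mu_\psi.$$
This proves (3). Multiply it by $s_j$, sum, and apply (P2) and (1). ∎

## 3. Kernel Mean Embedding Metrics on Stochastic Kernels

We first record how the fixed marginal is used. Suppose that $\mathsf Y$ is doubling. Let $\sigma=\gamma-\gamma'$, and let $\pi$ be a coupling of $\mu\otimes\gamma$ and $\mu\otimes\gamma'$ with cost $\tau=\int t\,d\pi$. For $\psi\in\mathcal A_j$, put
$$E_\psi=\{\psi(y)>0\ \text{or}\ \psi(y')>0\}.$$
Both $y$ and $y'$ have law $\mu$ under $\pi$. Together with (P2), this gives
$$\pi(E_\psi)\le2\mu_\psi,\qquad\sum_{\psi\in\mathcal A_j}1_{E_\psi}\le C.\tag{4}$$
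If $\Xi$ is a bounded continuous map from $\mathsf U$ to a Hilbert space, then
$$\langle\sigma,\psi\otimes\Xi\rangle=\int_{E_\psi}\big(\psi(y)\Xi(u)-\psi(y')\Xi(u')\big)\,d\pi.$$
By (P1),
$$\|\langle\sigma,\psi\otimes\Xi\rangle\|\le\int_{E_\psi}\Big(\|\Xi(u)-\Xi(u')\|+C\|\Xi\|_\infty\min\{1,t/s_j\}\Big)\,d\pi.\tag{5}$$

### 3.1. A Metric for Every Universal Kernel

*Proof of Theorem 1.1.* If $\mathsf Y$ is doubling, use the families $\mathcal A_j$ above. Otherwise, let $\mathcal A_j$ consist of the indicators of a countable Borel partition into sets of diameter at most $s_j$. In that case, take $x_\psi$ in the corresponding set and put $\mu_\psi=\int\psi\,d\mu$. Define
$$J_\psi\sigma=\int\psi(y)\,I\sigma(y)\,\mu(dy),\qquad\|\sigma\|_{D_k}^2=\sum_j s_j\sum_{\psi\in\mathcal A_j}\frac{\|J_\psi\sigma\|_{\mathcal H_k}^2}{\mu_\psi}.$$
Cauchy–Schwarz gives $\|J_\psi\sigma\|^2\le\mu_\psi\int\psi\|I\sigma\|^2d\mu$. Hence $\|\sigma\|_{D_k}^2\le2\|I\sigma\|_{L_2}^2$.

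We prove (ii) first. Fix $\zeta\in C_c(\mathsf U)$ with $1_K\le\zeta\le1$. By the Arzelà–Ascoli theorem, the functions $\zeta g$, with $g:\mathsf U\to[0,1]$ being $1$-Lipschitz, form a totally bounded subset of $C_0(\mathsf U)$. By density, there is a finite $\Lambda$ such that each of them is within uniform distance $\varepsilon$ of an element of $\mathcal H_k$ of norm at most $\Lambda$.

Let $\sigma=\gamma-\gamma'$ and $f\in\mathcal L$, and choose $j$ with $\varepsilon/2<s_j\le\varepsilon$. For $\psi\in\mathcal A_j$, let $h_\psi$ be such an approximation of $\zeta f(x_\psi,\cdot)$. Then $|\zeta f-\sum_\psi\psi\otimes h_\psi|\le3\varepsilon$. Also, $0\le(1-\zeta)f\le1_{\mathsf Y\times K^c}$. Therefore
$$\langle\sigma,f\rangle\le(\mu\otimes\gamma)(\mathsf Y\times K^c)+6\varepsilon+\Lambda\sum_{\psi\in\mathcal A_j}\|J_\psi\sigma\|.$$
By Cauchy–Schwarz, the last sum is at most $Cs_j^{-1/2}\|\sigma\|_{D_k}$. This proves (ii).

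The action marginal of $\mu\otimes\gamma$ is tight. Hence (ii) shows that $D_k$ separates points and that $D_k$-convergence implies Young convergence. Conversely, Young convergence gives weak convergence of the measures $\int\psi\gamma_n\,d\mu$ for every $\psi$. Their product measures converge weakly as well, so $\|J_\psi(\gamma_n-\gamma)\|\to0$. Since $\|J_\psi(\gamma_n-\gamma)\|^2/\mu_\psi\le4\|k\|_\infty\mu_\psi$, dominated convergence gives $D_k(\gamma_n,\gamma)\to0$. With [13, Theorem 1.1], this proves (i).

For (iii), apply (5) with $\Xi=\Phi$, followed by Cauchy–Schwarz, (4) and (1). Jensen's inequality then gives
$$\|\sigma\|_{D_k}^2\le C\int\big(\varpi(t)+\|k\|_\infty t\big)\,d\pi\le C\big(\varpi(\tau)+\|k\|_\infty\tau\big).$$
Let $\tau$ decrease to $W(\gamma,\gamma')$. ∎

### 3.2. The Optimal Metric

Let Assumption 2 hold and let $0<b<1$. We now resolve states and actions at the same scale. Define
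$$k(u,u')=\sum_j s_j^{2b}\sum_{\chi\in\mathcal B_j}\chi(u)\chi(u'),\qquad\|\sigma\|_D^2=\sum_j s_j^{2b}\sum_{\psi\in\mathcal A_j}\mu_\psi^{\beta-1}|\sigma_\psi|_2^2.\tag{6}$$

**Lemma 3.1.** *The kernel $k$ satisfies Assumption 1, and $\|\sigma\|_D\le\|I\sigma\|_{L_2(\mu,\mathcal H_k)}$ on $\mathcal E$.*

*Proof.* The series for $k$ converges uniformly, so $k$ is bounded and continuous. The space $\mathcal H_k$ contains every $\chi$. By (P1) and uniform continuity, these functions span a dense subspace of $C(\mathsf U)$.

Since $\mu_\psi^\beta\le1$, Cauchy–Schwarz gives
$$\mu_\psi^{\beta-1}|\sigma_\psi|_2^2\le\int\psi(y)\sum_{\chi\in\mathcal B_j}\Big(\int\chi\,d\sigma(y)\Big)^2\mu(dy).$$
Multiplying by $s_j^{2b}$ and summing yields $\int\|I\sigma(y)\|_{\mathcal H_k}^2\,\mu(dy)$ on the right. ∎

**Lemma 3.2.** *We have $D\le CW^b$.*

*Proof.* Take $\sigma,\pi,\tau$ as at the start of this section. We may assume that $\tau>0$. The map $\Xi=(\chi)_{\chi\in\mathcal B_j}$ has Euclidean norm at most one and is $C/s_j$-Lipschitz. Hence (5) gives
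$$|\sigma_\psi|_2\le C\int_{E_\psi}\min\{1,t/s_j\}\,d\pi.\tag{7}$$

Suppose that $b\le1/2$, so that $\beta=0$. By Cauchy–Schwarz, (4), (1) and Jensen's inequality,
$$\|\sigma\|_D^2\le C\int\sum_j s_j^{2b}\min\{1,t/s_j\}^2\,d\pi\le C\int t^{2b}\,d\pi\le C\tau^{2b}.$$

Now suppose that $1/2<b<1$. By (7) and (4), the quantity $s_j|\sigma_\psi|_2$ is bounded both by $C\int_{E_\psi}t\,d\pi$ and by $C\min\{e_\psi,\tau\}$. Summing over all levels, we obtain
$$\|\sigma\|_D^2=\sum_{j,\psi}e_\psi^{2b-2}\big(s_j|\sigma_\psi|_2\big)^2\le C\int t\sum_{j,\psi}1_{E_\psi}\,e_\psi^{2b-2}\min\{e_\psi,\tau\}\,d\pi.\tag{8}$$

Fix $y$. If $\psi\in\mathcal A_j$ and $\psi'\in\mathcal A_{j'}$ are both positive at $y$, and $j'>j$, then
$$B(x_{\psi'},6s_{j'})\subset B(y,4s_j)\subset B(x_\psi,6s_j).$$
Thus $e_{\psi'}\le e_\psi/2$. Among the members positive at $y$, those with $e_\psi$ in a given interval $(s/2,s]$ therefore belong to one level, and there are at most $C$ of them. The same holds at $y'$. Since $2b-2<0<2b-1$, the inner sum in (8) is at most
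$$C\sum_{i\in\mathbb Z}2^{i(2b-2)}\min\{2^i,\tau\}\le C\tau^{2b-1}.$$
Again $\|\sigma\|_D^2\le C\tau^{2b}$. In both cases, take the infimum over $\pi$. ∎

**Lemma 3.3.** *If $d+2b>2$, there is $C_1\ge1$ such that, for every $\eta>0$,*
$$W\le C_1\Big(F(\eta)+D\sqrt{F(\eta)/\eta}\Big).$$

*Proof.* Let $\sigma\in\Gamma-\Gamma$. For $\psi\in\mathcal A_j$, put $D_\psi=s_j^b\mu_\psi^{(\beta-1)/2}|\sigma_\psi|_2$, so that $\sum D_\psi^2=\|\sigma\|_D^2$. The bounds $|\sigma(y)|(\mathsf U)\le2$ and $\#\mathcal B_j\le Cs_j^{-d}$ give, respectively,
$$s_j|\sigma_\psi|_1\le2e_\psi,\qquad s_j|\sigma_\psi|_1\le Cs_j^{1-d/2}|\sigma_\psi|_2=C\sqrt{e_\psi/\kappa_\psi}\,D_\psi.$$
In Lemma 2.1, use the first bound when $\kappa_\psi\le\eta$ and the second otherwise. Lemma 2.3 and Cauchy–Schwarz yield
$$\|\sigma\|_W\le CF(\eta)+C\|\sigma\|_D\Big(\sum_{\kappa_\psi>\eta}\frac{e_\psi}{\kappa_\psi}\Big)^{1/2}.\tag{9}$$
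Group the last sum according to $2^i\eta<\kappa_\psi\le2^{i+1}\eta$. By Lemma 2.3 and (2), it is at most
$$C\sum_{i\ge0}\frac{F(2^{i+1}\eta)}{2^i\eta}\le C\,\frac{F(\eta)}\eta\sum_{i\ge0}2^{i/p-i}.$$
The series converges because $p>1$. ∎

*Proof of Theorem 1.2(i).* By Lemmas 3.1 and 3.2, only the lower bound remains. For $\gamma\ne\gamma'$, put $w=W(\gamma,\gamma')/(2C_1)$. Lemma 3.3 with $\eta=\eta(w)$ gives
$$2w\le w+D(\gamma,\gamma')\sqrt{w/\eta(w)}.$$
Hence $D(\gamma,\gamma')\ge\Omega_{\mu,b}(w)>0$. ∎

**Remark 1.** In the borderline case $d=1$, $b=1/2$, the sum in (9) is at most $C\log(2/\eta)$ for $\eta\le1$. The same argument gives $cW^2/\log(2/W)\le D^2\le CW$.

## 4. Lower Bounds for Hilbertian Distances

### 4.1. Optimality at Every Scale

Let Assumption 2 hold. We construct two policies that differ, near each state, by a random oscillation whose length is the critical radius.

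**Lemma 4.1.** *Put $\theta=(3A^2)^{-1/d}$. For every $r\in(0,1]$, there are $n\ge r^{-d}$ pairs $(u_l,v_l)$ in $\mathsf U$ such that $\rho(u_l,v_l)\le2r$ and the $2n$ points are distinct and $\theta r$-separated.*

*Proof.* Cover $\mathsf U$ by at most $Ar^{-d}$ balls of radius $r$. Choose a $\theta r$-separated set with at least $3Ar^{-d}$ points, and assign each point to a ball containing it. Pair the points assigned to each ball. At most one point per ball is left over. ∎

**Lemma 4.2.** *Let $w\in(0,1]$ and $\eta=\eta(w)$. There are finitely many disjoint Borel sets $Y_i$ of positive measure and radii $r_i\in(0,1]$ such that*
$$r_i^p\mu(Y_i)^{2b-1}\le4^p\eta,\qquad w/2\le S:=\sum_i r_i\mu(Y_i)\le2w.\tag{10}$$
*There are also $4/r_i$-Lipschitz functions $\zeta_i:\mathsf Y\to[0,1]$, equal to one on $Y_i$, at most $C$ of which are nonzero at any point.*

*Proof.* If $b\le1/2$, then $\eta=w^p$. Take $Y_1=\mathsf Y$, $r_1=w$ and $\zeta_1=1$.

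Suppose that $b>1/2$. Choose a maximal set $\{y_i\}$ whose distinct points satisfy
$$\rho(y_i,y_{i'})\ge\tfrac15\max\{r_i,r_{i'}\},\qquad r_i=r_\eta(y_i).$$
It is countable because $r_\eta$ is bounded away from zero. By maximality and the Lipschitz property of $r_\eta$, every $y$ satisfies $\rho(y,y_i)<\frac15(r_i+\rho(y,y_i))$ for some $i$. Hence $\mathsf Y$ has a Borel partition into sets $Y_i\subset B(y_i,r_i/4)$.

Since $r_i/4<r_\eta(y_i)$, the first inequality in (10) holds. On $Y_i$ we have $\frac34r_i\le r_\eta\le\frac54r_i$, so
$$\tfrac45w\le\sum_i r_i\mu(Y_i)\le\tfrac43w.$$
Keep finitely many sets of positive measure so that the sum is at least $w/2$.

Put $\zeta_i=\min\{1,(2-4\rho(\cdot,y_i)/r_i)_+\}$. If $\zeta_i(y)>0$, then $\rho(y,y_i)<r_i/2$, and so $\frac23r_\eta(y)<r_i<2r_\eta(y)$. The corresponding centres lie in $B(y,r_\eta(y))$ and are $\frac2{15}r_\eta(y)$-separated. Doubling bounds their number. ∎

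*Proof of Theorem 1.2(ii).* Take the objects of Lemma 4.2. For each $i$, take pairs $(u_{il},v_{il})$, $l\le n_i$, from Lemma 4.1 with $r=r_i$. With independent uniform signs $\epsilon_{il}$, define
$$\sigma_{il}(y)=1_{Y_i}(y)(\delta_{u_{il}}-\delta_{v_{il}}),\qquad\sigma=\sum_{i,l}\frac{\epsilon_{il}}{n_i}\,\sigma_{il}.$$
All these kernels lie in $\Gamma-\Gamma$. We have $\|\sigma_{il}\|_W\le2r_i\mu(Y_i)$, and hence $\|\sigma\|_W\le2S$. Since $D$ is Hilbertian and $D\le W^b$, (10) gives
$$\mathbb E\|\sigma\|_D^2=\sum_{i,l}n_i^{-2}\|\sigma_{il}\|_D^2\le4\sum_i r_i^{d+2b}\mu(Y_i)^{2b}\le4^{p+1}\eta S.\tag{11}$$

To bound $\|\sigma\|_W$ from below, put
$$g_{il}=\big(\theta r_i/2-\rho(\cdot,u_{il})\big)_+,\qquad f=\sum_{i,l}\epsilon_{il}\,\zeta_i\otimes g_{il}.$$
Each summand is $2$-Lipschitz and bounded by one. For fixed $i$, the functions $g_{il}$ are nonzero on disjoint sets. Hence $f$ is $C$-Lipschitz and bounded by $C$, for every choice of signs. Independence of the signs gives
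$$\mathbb E\langle\sigma,f\rangle=\sum_{i,l}n_i^{-1}\langle\sigma_{il},\zeta_i\otimes g_{il}\rangle=\theta S/2.$$

Thus $\mathbb E\|\sigma\|_W\ge c_1S$ for some $c_1>0$. Since $\|\sigma\|_W\le2S$, the event $\{\|\sigma\|_W\ge c_1S/2\}$ has probability at least $c_1/4$. By (11), some outcome in this event satisfies $\|\sigma\|_D^2\le C\eta S$. As $w/2\le S\le2w$, this outcome gives the required pair. ∎

**Remark 2.** Bounded kernels on $\mathsf Y\times\mathsf U$ cannot give exponents independent of the state dimension. Let $\mu$ be Lebesgue measure on $\mathsf Y=[0,1]^m$, and let $D$ be the maximum mean discrepancy between joint laws for such a kernel. The construction above with $b=1$ has $r_i\asymp w$ and $\mu(Y_i)\le Cw^m$. Since $\|\sigma_{il}\|_D\le C\mu(Y_i)$, the equality in (11) gives $\mathbb E\|\sigma\|_D^2\le Cw^{m+d}$. Thus $D\ge cW^a$ forces $a\ge(m+d)/2$, which is the obstruction found in [16] for unconstrained measures.

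### 4.2. A State Space without Doubling

**Theorem 4.3.** *There are a countable metric space $\mathsf Y$ and an input measure $\mu$ with the following property. If $\mathsf U$ has at least two points, no Hilbertian distance satisfies $cW^a\le D\le CW^b$ for any $a,b,c,C>0$.*

*Proof.* Let $\mathsf Y$ be the disjoint union of the cubes $Q_l=\{-1,1\}^n$, where $n=2^l$ and $l\ge1$. Within $Q_l$, use the Hamming distance divided by $\sqrt n$ and truncated at one. Put distance one between different cubes. Let $\mu$ be uniform on each $Q_l$, with mass $1/(l(l+1))$.

Fix $u\ne v$ in $\mathsf U$. Identify a function $g$ on $Q_l$ with the signed kernel $g(y)(\delta_u-\delta_v)$, extended by zero. Then $\|g\|_W\le\int|g|\,d\mu$. After rescaling, assume that $D\le W^b$.

Flipping coordinate $i$ shows that the coordinate function $y_i$ has $\|y_i\|_W\le n^{-1/2}$. Averaging over signs gives a function
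$$h=n^{-1/2}\sum_i\epsilon_iy_i\qquad\text{with}\qquad\|h\|_D\le n^{-b/2}.$$
Put $g=h1_{\{|h|\le l\}}$. The function $(h-g)/\sqrt n$ is bounded by one. By Hoeffding's inequality, it is supported on a set of measure at most $2e^{-l^2/2}$. For large $l$, it follows that
$$\|g/l\|_D\le n^{-b/2}+\sqrt n\,\big(2e^{-l^2/2}\big)^b\le2\cdot2^{-bl/2}.$$

Let $\bar h$ be $h$ clipped to $[-1,1]$ and extended by zero. It is $2$-Lipschitz, and $g\bar h\ge1_{\{1\le|h|\le l\}}$. Test $g/l$ against $(y,u')\mapsto\bar h(y)\min\{1,\rho(u',v)\}$. The central limit theorem gives $\|g/l\|_W\ge cl^{-3}$ for large $l$. Since $g/l\in\Gamma-\Gamma$, the bound $D\ge cW^a$ fails. ∎

## 5. Applications

### 5.1. Optimal Hölder Exponents

Call a pair of positive numbers $(a,b)$ *admissible* if some Hilbertian distance satisfies $cW^a\le D\le CW^b$. Scaling a nonzero $\sigma\in\Gamma-\Gamma$ towards zero shows that admissibility requires $b\le1$.

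**Corollary 5.1.** *Let Assumption 2 hold with $d>1$. For every $\mu$, the metric (6) with $b=1/2$ satisfies*
$$cW^{d+1}\le D^2\le CW,$$
*with constants independent of $\mu$. No pair $(a,1/2)$ with $a<(d+1)/2$ is admissible.*

*Proof.* Here $p=d$ and $\beta=0$. Hence $\eta(w)=w^d$ and $\Omega_{\mu,1/2}(w)=w^{(d+1)/2}$. Apply Theorem 1.2. ∎

In particular, for a cost function that is $L$-Lipschitz and bounded by $L$, the expected costs of two policies under the input $\mu$ differ by at most $CL\,D^{2/(d+1)}$.

For $b>1/2$, the input measure matters. Say that $(\mathsf Y,\mu)$ is *$m$-dimensional* if $N_{\mathsf Y}(r)\le Cr^{-m}$ for $r\le1$ and $\sup_{r>0}r^{-m}\mu(B(y,r))$ is finite on a set of positive measure. By the Hardy–Littlewood maximal theorem, this includes every probability measure on $[0,1]^m$ with a nonzero absolutely continuous part.

**Corollary 5.2.** *Let Assumption 2 hold and let $(\mathsf Y,\mu)$ be $m$-dimensional. If $0<b<1$ and $d+2b>2$, then $(a,b)$ is admissible if and only if*
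$$a\ge a_*(b):=b+\frac d2+m\Big(b-\frac12\Big)_+.$$
*Moreover,*
$$\inf\{a/b:(a,b)\ \text{admissible}\}=1+\frac{d+\min\{m,d\}}2.$$

*Proof.* Let $b\in(0,1]$ and $\eta\le1$, and put $r_0=\eta^{1/(p+m\beta)}$. We claim that $F(\eta)\asymp r_0$, with constants now allowed to depend on $(\mathsf Y,\mu)$. This is immediate if $\beta=0$, so suppose that $\beta>0$.

On a set of positive measure, $\mu(B(y,r))\le Cr^m$ for all $r$. There we have $r_\eta\ge cr_0$, which gives the lower bound.

For $r<1$, cover $\{r_\eta>r\}$ by at most $Cr^{-m}$ balls of radius $r$ centred in this set. Each has measure less than $(\eta r^{-p})^{1/\beta}$. Hence
$$\mu\{r_\eta>r\}\le\min\big\{1,\,C(r_0/r)^{m+p/\beta}\big\}.$$
Since $p/\beta>1$, integration in $r$ proves the claim.

It follows that $\Omega_{\mu,b}(w)\asymp w^{a_*(b)}$. By Theorem 1.2, the condition $a\ge a_*(b)$ is necessary for all $b\in(0,1]$. It is sufficient in the stated range, which contains $(1/2,1)$. Finally,
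$$\frac{a_*(b)}b=\begin{cases}1+\dfrac d{2b},&b\le1/2,\\[6pt]m+1+\dfrac{d-m}{2b},&b\ge1/2.\end{cases}$$
The minimum on $(0,1]$ occurs at $b=1/2$ if $m\ge d$ and at $b=1$ otherwise. Both values are approached from within $(1/2,1)$. ∎

**Remark 3.** Apply the corollary with a one-point state space and the action space $[0,1]^{m+d}$. The resulting infimum for all probability measures on this cube is $1+(m+d)/2$. Fixing the first marginal to be Lebesgue measure on $[0,1]^m$ therefore improves the optimal ratio exactly when $m>d$.

### 5.2. Matérn and Laplace Kernels

Let $k_b$ be the Matérn kernel on $\mathbb R^d$ with spectral density proportional to $(1+|\xi|^2)^{-b-d/2}$. For $b=1/2$, this is the Laplace kernel $e^{-|u-u'|}$.

**Corollary 5.3.** *If $\mathsf U=[0,1]^d$, then Theorem 1.2(i) holds with $k=k_b$.*

*Proof.* Changing the norm on $\mathbb R^d$ changes $W$ by a bounded factor, so we use the maximum norm. On $\mathsf U$, take
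$$Z_j=s_j\mathbb Z^d\cap\mathsf U,\qquad\varphi_{j,x}(u)=\varphi((u-x)/s_j).$$
Here $\varphi\ge0$ is smooth, is supported in $(-1,1)^d$, and has integer translates summing to one. These functions have all the properties used in Sections 2 and 3.

The members of $\mathcal B_j$ are now smooth on $\mathbb R^d$. Their supports have bounded overlap and volume at most $(2s_j)^d$, and their derivatives of order $n$ are $O(s_j^{-n})$. Fix an integer $L>b+d/2$. For $g=\sum_\chi\alpha_\chi\chi$ with $|\alpha|_2=1$, Plancherel's theorem gives
$$\int|\hat g(\xi)|^2(1+s_j^2|\xi|^2)^L\,d\xi\le Cs_j^d.$$
By Fourier inversion and Cauchy–Schwarz, every finite signed measure $\nu$ on $\mathsf U$ therefore satisfies
$$\sum_{\chi\in\mathcal B_j}\Big(\int\chi\,d\nu\Big)^2\le Cs_j^d\int|\hat\nu(\xi)|^2(1+s_j^2|\xi|^2)^{-L}\,d\xi.$$
By (1),
$$\sum_j s_j^{2b+d}(1+s_j^2|\xi|^2)^{-L}\le C(1+|\xi|^2)^{-b-d/2}.$$
Hence the embedding norm of $\nu$ for the kernel in (6) is at most $C$ times its embedding norm for $k_b$. By Lemma 3.1, $D$ is an embedding metric for $k_b$. ∎

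## 6. Conclusion

Under the hypotheses of [13], the equivalence of the weak kernel mean embedding, Borkar and Young topologies can be expressed through one Hilbert norm, with an explicit error bound. Under Assumption 2, for $0<b<1$ and $d+2b>2$, the mean critical radius of the input measure determines the best comparison with the Kantorovich metric. On cubes of actions, Matérn kernels attain it. We have not determined the optimal modulus for $b=1$, for $d+2b\le2$, or for finite or noncompact action spaces.
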